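\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp rates, for every spectrum, in the approximation of\\ U-statistics and V-statistics by quadratic forms of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the worst-case Kolmogorov distance between a degree-two U- or V-statistic and its Gaussian quadratic form, given the sample size, a bound on moments of order $\nu\in(2,3]$, and the eigenvalues of the kernel. The constants depend only on $\nu$. For $\nu=3$ and $r$ fixed non-zero eigenvalues, the error is $\Theta(n^{-\min\{r,6\}/12})$, with one exception: if $r=6$ and an odd number of the eigenvalues are negative, it is $\Theta(n^{-1/2}\log n)$. The $n^{-1/12}$ rate of Huang and Orbanz \cite{HO} is the case $r=1$.
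\end{abstract}

\section{Introduction}

We study the distributions of the statistics
\[
u_n(X)=\frac{\sum_{i\ne j}k_u(X_i,X_j)}{n(n-1)}
\qquad\text{and}\qquad
v_n(X)=\frac{\sum_{i,j}k_v(X_i,X_j)}{n^2}
\]
of i.i.d.\ random vectors $X_1,\dots,X_n$ in $\R^{d(n)}$. The dimension, the law and the symmetric kernels may all change with $n$. If $T_n$ is either statistic, its Hoeffding decomposition reads
\begin{equation}\label{eq:W}
W_n:=n(T_n-\E T_n)=\frac1{\sqrt n}\sum_{i}g(X_i)+\frac1{n-1}\sum_{i\ne j}h(X_i,X_j),
\end{equation}
where $\E g(X_1)=0$, $h$ is symmetric and $\E h(x,X_1)=0$. For a V-statistic, the diagonal terms are part of $g$. The \emph{spectrum} $\lambda=(\lambda_k)_{k\ge1}$ lists the non-zero eigenvalues of the integral operator of $h$ by decreasing modulus, padded with zeros if there are finitely many. Let $a_k$ be the coefficient of $g$ along the $k$-th normalised eigenfunction, with $a_k=0$ if $\lambda_k=0$, and let $a_0=(\|g\|_2^2-\sum_{k\ge1}a_k^2)^{1/2}$. The Gaussian counterpart of $W_n$ is
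\[
Q=a_0\xi_0+\sum_{k\ge1}\big(a_k\xi_k+\lambda_k(\xi_k^2-1)\big),\qquad \xi_0,\xi_1,\ldots\ \text{i.i.d.}\ \mathcal N(0,1),
\]
and the error is $\dK(W_n,Q)=\sup_x|\P(W_n\le x)-\P(Q\le x)|$.

Known rates vary widely with the spectrum. With stronger moment conditions and enough non-zero eigenvalues, errors of order $n^{-1}$ are possible, in general after an Edgeworth correction \cite{BG,GZ}. With one eigenvalue and moments of order $18/5$ there is a bound $O(n^{-1/12})$ \cite{Y}, and with third moments and no spectral condition a bound $O(n^{-1/14})$ \cite{HLDG}. Huang and Orbanz \cite{HO}, building on \cite{HAO}, gave a rank-one example with $\nu$-th moments whose error is $\Theta(n^{-(\nu-2)/(4\nu)})$. Most recently, Liu, Liu, Shao, Shi and Xu \cite{LLSSX} obtained the sharp rate $n^{-\min\{r,3\}/6}$ for a \emph{fixed} degenerate kernel of rank $r$ with third moments. Their constant depends on the kernel and the law, so their result does not cover models that change with $n$.

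This note finds the worst-case error for every spectrum. Given a moment bound $M>0$, put
\[
\delta=Mn^{-\frac{\nu-2}{2\nu}},\qquad
\Lambda_k=\Big(\sum\nolimits_{j\ge k}\lambda_j^2\Big)^{1/2},\qquad
\ell_k=\max\{1,\Lambda_k/\delta\}.
\]
The rate is the product of
\begin{align*}
\Psi&=(\ell_1\ell_2\ell_3\ell_4)^{-1/2}\;\ell_5^{-\min\{\nu-2,\,1/2\}}\;\ell_6^{-\max\{\nu-5/2,\,0\}},\\
\Upsilon&=\begin{cases}1+\log(\ell_6/\ell_7)&\text{if $\nu=3$ and $\lambda_1\cdots\lambda_6<0$,}\\ 1&\text{otherwise.}\end{cases}
\end{align*}
We write $\|g\|_\nu$ and $\|h\|_\nu$ for the $L^\nu$ norms of $g(X_1)$ and $h(X_1,X_2)$. Note that $\Lambda_1=\|h\|_2$.

\begin{theorem}\label{thm:main}
Fix $\nu\in(2,3]$. There are constants $c,C>0$, depending only on $\nu$, such that the following hold for all $n\ge2$, $d(n)\ge1$, $M>0$ and all square-summable $\lambda$ ordered by decreasing modulus.
\begin{enumerate}
\item[(i)] Every U- or V-statistic with spectrum $\lambda$ and $\|g\|_\nu,\|h\|_\nu\le M$ satisfies
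\[\dK(W_n,Q)\le C\,\Psi\Upsilon.\]
\item[(ii)] If $M\ge2\Lambda_1$, there are a U-statistic and a V-statistic as in (i) for which $Q=\sigma_n\xi_0+\sum_k\lambda_k(\xi_k^2-1)$ with $\sigma_n\le\delta$, and
\[\dK(W_n,Q)\ge c\,\Psi\Upsilon.\]
\item[(iii)] If $M\ge2\Lambda_1$, there are also a U-statistic and a V-statistic with $g=0$, $\|h\|_\nu\le4M$ and $\dK(W_n,Q)\ge c\,\Psi$, whose spectrum consists of $\lambda$ and two more eigenvalues of modulus at most $\delta$.
\end{enumerate}
\end{theorem}

Keeping $\lambda$ and $M$ fixed as $n\to\infty$ gives the following.

\begin{corollary}\label{cor:rank}
Let $\lambda$ have exactly $r\in\{1,2,\dots,\infty\}$ non-zero entries, and let $M\ge2\Lambda_1$. The supremum of $\dK(W_n,Q)$ over the U-statistics, or the V-statistics, in Theorem~\ref{thm:main}(i) is
\[
\Theta\Big(n^{-\min\{r,\,2\nu\}\frac{\nu-2}{4\nu}}\Big),
\]
unless $\nu=3$, $r=6$ and $\lambda_1\cdots\lambda_6<0$, in which case it is $\Theta(n^{-1/2}\log n)$.
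\end{corollary}

\begin{remark}
(i) The spectrum $(1,0,0,\dots)$ gives the rate of \cite[Theorem~1]{HO}, where the upper bound concerns a single example.
(ii) Let $\nu=3$. For $r\le5$, the error is $O(n^{-r/12})$ as soon as $M/\Lambda_r$ is bounded. For positive semi-definite $h$, it is at most $CM^3(n\Lambda_1\cdots\Lambda_6)^{-1/2}$.
(iii) By part (iii) of the theorem, the rates of \cite{LLSSX} are not uniform in the kernel. Degenerate kernels of rank five, with bounded third moments and three eigenvalues equal to one, can have error of order $n^{-1/4}$ instead of $n^{-1/2}$.
(iv) The proof of the lower bounds applies to any approximating law that is chosen from $n$ and the coefficients of $Q$ alone.
(v) The theorem takes the worst case over $g$. It does not describe the improvement that occurs when the linear part dominates; see \cite{CK} for that question.
\end{remark}

The closest earlier results concern shifted balls in the central limit theorem in Hilbert space. Exponents of the form $r/12$, and the role of the sixth eigenvalue, go back to Senatov's examples \cite{S85,S98}. Bounds of order $n^{-1/2}$ in terms of six eigenvalues are due to Zalesskii, Sazonov and Ulyanov \cite{ZSU}, and to Nagaev and Senatov; see \cite{S98}. Those results treat positive forms of a sum, whereas our kernels may be indefinite and need not be of trace class. The tail norms $\Lambda_1,\Lambda_2$ appear in the Gaussian anti-concentration bounds of \cite{GNSU}. Our lower bounds use the device of \cite{S98,HAO,HO}, a small skewed perturbation of a Gaussian form.

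Section~\ref{sec:con} constructs the extremal statistics. Section~\ref{sec:decay} states the main new tool, a bound on characteristic functions that allows the eigenvalues to lie on different scales. Section~\ref{sec:proofs} contains the proofs. Throughout, $c$, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\nu$, as do those in $O(\cdot)$ from here on.

\section{Construction of the extremal statistics}\label{sec:con}

Let $M\ge2\Lambda_1$. For a parameter $\ell\ge1$, chosen in Lemma~\ref{lem:lower}, put
\[
L=\delta\ell,\qquad q=\ell^{-\nu}/4,\qquad \alpha=q/n\le1/8 .
\]
Let the $X_i$ be uniform on $[0,1]^{d(n)}$. On this cube, choose independent random variables $B,\eta',\eta_0,\eta_1,\dots$, where $B$ is Bernoulli with mean $\alpha$ and the others are standard normal. Define
\[
g_*=L\sqrt n\,(B-\alpha),\qquad h_*(x,y)=\sum_{k\ge1}\lambda_k\eta_k(x)\eta_k(y),\qquad \sigma_n=\|g_*\|_2 .
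\]
Then $\|g_*\|_\nu^\nu\le L^\nu n^{\nu/2}\alpha\le M^\nu$, $\|h_*\|_\nu\le\|h_*\|_4\le\sqrt3\Lambda_1\le M$ and $\sigma_n^2\le L^2q\le\delta^2/4$. We use two pairs of candidates:
\begin{align}
g&=\pm g_*, & h&=h_*;\label{eq:pair1}\\
g&=0, & h(x,y)&=h_*(x,y)+f(x)\eta_0(y)+\eta_0(x)f(y),\quad f\in\{g_*,\sigma_n\eta'\}.\label{eq:pair2}
\end{align}
In \eqref{eq:pair2} we have $\|h\|_\nu\le4M$, and the two additional eigenvalues are $\pm\sigma_n$. Within each pair, both candidates have the same $Q$. Each candidate arises in \eqref{eq:W} from the kernels
\[
k_u(x,y)=\frac{g(x)+g(y)}{2\sqrt n}+h(x,y),\qquad
k_v(x,y)=\frac{g(x)+g(y)}{2\sqrt n}+\frac{n}{n-1}h(x,y)\mathbf 1\{x\ne y\}.
\]
We obtain $W_n=G\pm S$ in \eqref{eq:pair1} and $W_n=G+S_f$ in \eqref{eq:pair2}, where
\[
G=\frac1{n-1}\sum_{i\ne j}h_*(X_i,X_j),\quad
S=\frac1{\sqrt n}\sum_ig_*(X_i),\quad
S_f=\frac2{n-1}\sum_{i\ne j}f(X_i)\eta_0(X_j).
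\]
The variable $G$ is independent of $S$ and $S_f$. To identify its law, take i.i.d.\ standard normal $Z_1,\dots,Z_N$ and $\xi=N^{-1/2}\sum_iZ_i$. An orthogonal change of variables gives
\begin{equation}\label{eq:rot}
\sum_{i\ne j}Z_iZ_j=(N-1)(\xi^2-1)-\sum_{i<N}\big((\xi_i')^2-1\big),
\end{equation}
with $\xi,\xi_1',\dots,\xi'_{N-1}$ i.i.d.\ standard normal. Hence
\begin{equation}\label{eq:G}
G\overset d=\sum_k\lambda_k(\xi_k^2-1)+\rho,\qquad
\rho=-\frac1{n-1}\sum_k\sum_{i<n}\lambda_k\big((\xi'_{ik})^2-1\big).
\end{equation}
The squares of the coefficients of $\rho$ sum to $\Lambda_1^2/(n-1)\le\delta^2$.

The lower bounds use no other information about these coefficients, so they also hold with $\rho=0$. For finite rank one may therefore keep the diagonal and take $k_v=k_u$ in \eqref{eq:pair1}, comparing $nv_n(X)$ with $\sigma_n\xi_0+\sum_k\lambda_k\xi_k^2$ as in \cite{HO}.

\section{Decay of characteristic functions}\label{sec:decay}

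The upper bound will be reduced to the following finite-dimensional setting. Let $n\ge200$ and $A=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, where $\lambda_k=0$ for $k>p$ and $\Lambda_1\le M$. Let $Y,Y',Y_1,Y_2,\dots$ be i.i.d.\ in $\R^p$ with
\begin{equation}\label{eq:adm}
\E Y=0,\qquad \E YY^\top=I,\qquad \|\ip{Y}{AY'}\|_\nu\le2M .
\end{equation}
For $N\le n$ and $a\in\R^p$, define
\[
W_{N,a}=\frac1{\sqrt n}\sum_{i\le N}\ip a{Y_i}+\frac1{n-1}\sum_{1\le i\ne j\le N}\ip{Y_i}{AY_j},
\qquad
\Phi(t)=\prod_{k=1}^7\max\{1,|t|\Lambda_k\}^{-1/2}.
\]

\begin{proposition}\label{prop:decay}
Let $n/100\le N\le n$, $1\le K\le7$ and $t\ne0$, and suppose $\delta^\nu|t|^{\nu-2}\le\Lambda_K^2$. Then, uniformly in $a\in\R^p$,
\[
\big|\E e^{itW_{N,a}}\big|\lesssim\prod_{k\le K}(|t|\Lambda_k)^{-1/2}.
\]
\end{proposition}

Decay of order $|t|^{-K/2}$ is known from \cite{BG}; see also \cite[Proposition~3.1]{LLSSX}, where the constant depends on $|\lambda_K|/\Lambda_1$ and on a moment ratio. We need a constant free of both. The proof starts from G\"otze's symmetrisation \cite{G79} and passes to level sets in the manner of Hal\'asz \cite{H}. It then tests each level set against $K$ auxiliary sums whose lengths are matched to $\Lambda_1,\dots,\Lambda_K$.

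\begin{corollary}\label{cor:decay}
If $n/100\le N\le n$ and $|t|\le1/\delta$, then $|\E e^{itW_{N,a}}|\lesssim\Phi(t)$ uniformly in $a$.
\end{corollary}

\begin{proof}
If $|t|\Lambda_1<1$, then $\Phi(t)=1$. Otherwise take the largest $K\le7$ with $|t|\Lambda_K\ge1$, and note that $\delta^\nu|t|^{\nu-2}\le t^{-2}\le\Lambda_K^2$.
\end{proof}

We also use two standard inequalities.

\begin{fact}[Rosenthal's inequality; see \cite{Pin}]\label{fact:ros}
For $2\le s\le6$ and independent centred random vectors $V_i$ in a Euclidean space, $\E|\sum_iV_i|^s\le C\big((\sum_i\E|V_i|^2)^{s/2}+\sum_i\E|V_i|^s\big)$ with an absolute constant $C$.
\end{fact}

\begin{fact}[Smoothing]\label{fact:smooth}
For integrable $W,Q$ with characteristic functions $\varphi_W,\varphi_Q$, and $T>0$,
\[
\dK(W,Q)\lesssim\sup_x\Big|\int_{-T}^Te^{-itx}\big(\varphi_W(t)-\varphi_Q(t)\big)\Big(1-\frac{|t|}T\Big)\frac{dt}t\Big|+\frac1T\int_0^T|\varphi_Q(t)|\,dt .
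\]
\end{fact}

\begin{proof}
Let $\Delta(x)=\P(W\le x)-\P(Q\le x)$. Let $V$ have characteristic function $(1-|t|)_+$, and choose $b$ with $\P(|V|\le b)=3/4$. Put $\omega=\sup_x\P(x\le Q\le x+2b/T)$. By monotonicity,
\[
\pm\E\Delta\big(x+(\pm b-V)/T\big)\ge\tfrac34(\pm\Delta(x)-\omega)-\tfrac14\dK(W,Q).
\]
Thus $\dK(W,Q)\le2\sup_x|\E\Delta(x-V/T)|+\frac32\omega$. Apply Fourier inversion to the first term, and Esseen's inequality $\omega\lesssim T^{-1}\int_0^T|\varphi_Q|$ \cite[Lemma~1.16]{Pet} to the second.
\end{proof}

\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:main} rests on three lemmas. The first two use the setting of Section~\ref{sec:decay}. Let $\mu_1$ be a finitely supported law that satisfies \eqref{eq:adm} with $M$ in place of $2M$. Let $\mu_0=\mathcal N(0,I)$ and $\mu_s=s\mu_1+(1-s)\mu_0$. For every $b\in\R^p$,
\[
\|\ip b\cdot\|_{L^\nu(\mu_0)}\le\sqrt2\,|b|\le\sqrt2\,\|\ip b\cdot\|_{L^\nu(\mu_1)}.
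\]
So \eqref{eq:adm} holds for independent $Y\sim\mu_s$ and $Y'\sim\mu_{s'}$, for all $s,s'\in[0,1]$. Let $\varphi_{s,N,a}$ be the characteristic function of $W_{N,a}$ when the $Y_i$ have law $\mu_s$, and put $\kappa(a)=1+\|\ip a\cdot\|_{L^\nu(\mu_1)}/M$.

\begin{lemma}\label{lem:swap}
For $n/10\le N\le n$, $s\in[0,1]$, $a\in\R^p$ and $|t|\le1/\delta$,
\[
|\varphi_{s,N,a}(t)-\varphi_{0,N,a}(t)|\lesssim\Phi(t)\min\{1,(\kappa(a)\delta|t|)^\nu\}.
\]
\end{lemma}

\begin{lemma}\label{lem:low}
If $\kappa(a)\le2$ and $T\ge1/\delta$, then for all $x\in\R$,
\[
\Big|\int_{|t|\le1/\delta}e^{-itx}\big(\varphi_{1,n,a}(t)-\varphi_{0,n,a}(t)\big)\Big(1-\frac{|t|}T\Big)\frac{dt}t\Big|\lesssim\Psi\Upsilon .
\]
\end{lemma}

The third lemma separates the candidates of Section~\ref{sec:con}, for every $n\ge2$.

\begin{lemma}\label{lem:lower}
(a) Take $\ell=\ell_{k_*}$, where $k_*=\lceil2\nu\rceil$. Then $\dK(G+S,G-S)\gtrsim\Psi$ and $\dK(G+S_{g_*},G+S_{\sigma_n\eta'})\gtrsim\Psi$.

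(b) Suppose $\nu=3$, $\lambda_1\cdots\lambda_6<0$ and $\ell_6\ge10^4\ell_7$, and take $\ell=\ell_7$. Then $\dK(G+S,G-S)\gtrsim\Psi\Upsilon$.
\end{lemma}

One observation is used repeatedly. If $\ell_6\ge2\ell_7$, then $\Lambda_6\ge2\Lambda_7$, so $\lambda_6^2\ge3\Lambda_7^2$ and
\begin{equation}\label{eq:gap}
\Lambda_k/\sqrt7\le|\lambda_k|\le\Lambda_k=\delta\ell_k\qquad(k\le6).
\end{equation}
If in addition $\nu=3$, then $\Psi=\delta^3/\Pi$, where $\Pi:=(\Lambda_1\cdots\Lambda_6)^{1/2}$.

\subsection{Proof of Theorem \ref{thm:main}}

Both candidates in \eqref{eq:pair1} have the same $Q$, so one of them is at least $\frac12\dK(G+S,G-S)$ away from it. The same reasoning applies to \eqref{eq:pair2}. Since $\Upsilon\lesssim1$ outside the case of Lemma~\ref{lem:lower}(b), parts (ii) and (iii) follow from that lemma. For part (i), note that $\ell_k\le M/\delta\le n^{1/6}$. We may assume $n\ge200$ and $\ell_1>1$, as otherwise $\Psi\gtrsim1$.

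\emph{Reduction to finite dimension.} Replace $g$ and $h$ by their conditional expectations along increasing finite partitions that generate the Borel sets. This preserves the centring conditions and the moment bounds, and the approximations converge in $L^2$. The corresponding $W_n$ converge in $L^2$. So do the corresponding $Q$, realised as the sum of the first Wiener--It\^o integral of $g$ and the second of $h$. The $\Lambda_k$ converge, because $\Lambda_k$ is the Hilbert--Schmidt distance to the operators of rank less than $k$. If $\ell_6>2\ell_7$, then $|\lambda_6|>|\lambda_7|$, and the sign of $\lambda_1\cdots\lambda_6$ is eventually that of the limit. Otherwise $\limsup\Upsilon\le1+\log2$ along the sequence.

Since $\dK$ is lower semicontinuous under weak convergence, it suffices to treat a finite partition. Choose an orthonormal eigenbasis $e_1,\dots,e_p$ of the centred functions on it, and let $\mu_1$ be the law of $(e_k(X_1))_{k\le p}$. Then $W_n=W_{n,a}$ with $\kappa(a)\le2$, and $Q\overset d=\sum_{k\le p}(a_k\xi_k+\lambda_k(\xi_k^2-1))$, where $a$ now holds all $p$ coefficients of $g$. We apply Fact~\ref{fact:smooth} with
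\[
T=\ell_2^2/\delta,\qquad\text{so that}\qquad 1/\delta\le T\le\sqrt n/M,
\]
and write $u=\delta|t|$ and $\Psi_3=(\ell_1\cdots\ell_6)^{-1/2}\le\Psi$.

\emph{The concentration term.} Grouping the eigenvalues by their index modulo $7$ gives, for all $t$,
\[
|\varphi_Q(t)|\le\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le\prod_{k\le7}(1+4t^2\Lambda_k^2/7)^{-1/4}\lesssim\Phi(t).
\]
If $\ell_3=1$, the bound $\Phi\le(u\ell_1)^{-1/2}$ shows that the average of $\Phi$ over $[0,T]$ is at most $2\ell_1^{-1/2}\ell_2^{-1}$. If $\ell_3>1$, the bound $\Phi\le(u\ell_1)^{-1/2}\max\{1,u\ell_3\}^{-1}$ shows that it is at most $4(\ell_1\ell_3)^{-1/2}\ell_2^{-2}$. In both cases
\begin{equation}\label{eq:conc}
\frac1T\int_0^T\Phi(t)\,dt\le4\Psi_3 .
\end{equation}

\emph{Frequencies $|t|\le1/\delta$.} By \eqref{eq:rot}, $\varphi_{0,n,a}=\varphi_Q\varphi_\rho$ with $\rho$ as in \eqref{eq:G}. Since $\E|\rho|\lesssim M/\sqrt n\le1/T$, we get $|\varphi_{0,n,a}(t)-\varphi_Q(t)|\lesssim\Phi(t)|t|/T$. By \eqref{eq:conc} and Lemma~\ref{lem:low}, these frequencies contribute $O(\Psi\Upsilon)$.

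\emph{Frequencies $1/\delta<|t|\le T$.} Let $K\in\{2,\dots,6\}$ be the largest index with $u\le\ell_K^2$. Then $\ell_K>1$ and $\delta^\nu|t|^{\nu-2}\le\delta^2u\le\Lambda_K^2$. Proposition~\ref{prop:decay} and the bound on $\varphi_Q$ give
\[
|\varphi_{1,n,a}(t)|+|\varphi_Q(t)|\lesssim u^{-K/2}(\ell_1\cdots\ell_K)^{-1/2}.
\]
Integrate against $du/u$. The range with $K=6$ contributes $O(\Psi_3)$. A range with $K<6$ has $u>\ell_{K+1}^2$ and contributes $O(\ell_{K+1}^{-K}(\ell_1\cdots\ell_K)^{-1/2})$. This is $O(\Psi_3)$, since $K\ge(6-K)/2$. \qed

\subsection{Proof of Proposition \ref{prop:decay}}

We may assume $t>0$. Put $\tau=2t/(n-1)$, $m=\lfloor N/2\rfloor\ge n/300$, $\tilde Y=Y-Y'$ and
\[
\psi(b)=\E\big(1-\cos\ip b{\tilde Y}\big)=1-|\E e^{i\ip bY}|^2\in[0,1].
\]

\emph{Step 1: symmetrisation.} Let $\Sigma=\sum_{i\le m}Y_i$ and $\Sigma'=\sum_{m<i\le2m}Y_i$. Given $(Y_i)_{i>2m}$, the variable $e^{itW_{N,a}}$ is the product of $e^{i\tau\ip{\Sigma}{A\Sigma'}}$, a unimodular function of $(Y_i)_{i\le m}$, and a unimodular function of $(Y_i)_{m<i\le2m}$. Apply Cauchy--Schwarz in the first group of variables, expand the square with an independent copy of the second group, and integrate out the first. With $\tilde\Sigma$ a sum of $m$ independent copies of $\tilde Y$, this gives
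\[
|\E e^{itW_{N,a}}|^2\le\E\big(1-\psi(\tau A\tilde\Sigma)\big)^{m/2}
\le\sum_{j\ge1}e^{-(j-1)/600}\,\P\big(n\psi(\tau A\tilde\Sigma)\le j\big).
\]
It therefore suffices to prove that, for all $j\ge1$,
\begin{equation}\label{eq:level}
\P\big(n\psi(\tau A\tilde\Sigma)\le j\big)\lesssim j^{K/2}\prod_{k\le K}(t\Lambda_k)^{-1}.
\end{equation}

\emph{Step 2: auxiliary sums.} The hypothesis and $\Lambda_K\le M$ give $tM\le\sqrt n$. Hence, for $k\le K$,
\[
n_k:=\lceil n/(t\Lambda_k)^2\rceil\quad\text{and}\quad\theta_k:=\sqrt{n_k/n}\qquad\text{satisfy}\qquad 1\le t\Lambda_k\theta_k\le\sqrt2 .
\]
Let $\zeta_1,\dots,\zeta_K$ be independent of each other and of $\tilde\Sigma$, with $\zeta_k$ a sum of $n_k$ independent copies of $\tilde Y$. Put $b_k=n_k^{-1/2}A\zeta_k$, and let $P_k$ be the orthogonal projection onto $\{b_1,\dots,b_{k-1}\}^\perp$.

Condition on $b_1,\dots,b_{k-1}$. Since $A-P_kA$ has rank less than $k$, we have $\E|P_kb_k|^2=2\|P_kA\|_{\rm HS}^2\ge2\Lambda_k^2$. By \eqref{eq:adm} and Jensen's inequality, $\E|AY|^\nu\le(2M)^\nu$. By hypothesis, $n_k^{1-\nu/2}M^\nu\le\delta^\nu(t\Lambda_k)^{\nu-2}\le\Lambda_k^\nu$. Fact~\ref{fact:ros} thus yields $\E|P_kb_k|^\nu\lesssim(\E|P_kb_k|^2)^{\nu/2}$. By the Paley--Zygmund inequality, $|P_kb_k|\ge\Lambda_k$ with conditional probability at least $c$. So this holds for all $k\le K$ with probability at least $c^7$.

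Next, Fact~\ref{fact:ros} gives $\E|\ip{b_k}{\tilde Y}|^\nu\lesssim M^\nu$ for an independent $\tilde Y$. The $b_k$ are independent with second moment matrix $2A^2$. By the Cauchy--Binet formula, the squared volume spanned by any $K-1$ of them has expectation
\[
2^{K-1}(K-1)!\sum_{j_1<\dots<j_{K-1}}\lambda_{j_1}^2\cdots\lambda_{j_{K-1}}^2\lesssim\Lambda_1^2\cdots\Lambda_{K-1}^2 ,
\]
where empty volumes and products equal one. By Markov's inequality with a large constant, there is an event $\cG$, determined by the $\zeta_k$ and with $\P(\cG)\gtrsim1$, on which for all $k\le K$
\[
|P_kb_k|\ge\Lambda_k,\qquad
\E_{\tilde Y}|\ip{b_k}{\tilde Y}|^\nu\lesssim M^\nu,\qquad
\mathrm{vol}(b_l:l\ne k)\lesssim\Lambda_1\cdots\Lambda_{K-1}.
\]
On $\cG$ we have $\mathrm{vol}(b_1,\dots,b_K)\ge\Lambda_1\cdots\Lambda_K$, so each $b_k$ is at distance $\gtrsim\Lambda_K$ from the span of the others. Thus $b(v):=\sum_kv_kb_k$ satisfies $|b(v)|\gtrsim\Lambda_K|v|$ for all $v\in\R^K$. Now use $1-\cos x\ge x^2/2-|x|^\nu$ and $(t\delta)^\nu\le t^2\Lambda_K^2$. There is $c_0>0$, depending only on $\nu$, such that on $\cG$, for $|v|\le c_0$,
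\begin{equation}\label{eq:psi}
n\psi\big(\tau\sqrt n\,b(v)\big)\ge4t^2|b(v)|^2-C(t\delta)^\nu|v|^\nu\ge t^2|b(v)|^2 .
\end{equation}

\emph{Step 3: the level sets.} For an integer $H\ge0$, let
\[
F_H(x)=\Big|\frac1{H+1}\sum_{z=0}^He^{izx}\Big|^2\in[0,1].
\]
Its Fourier coefficients are supported on $|z|\le H$, lie in $[0,1/(H+1)]$, and sum to one. Since $1-\cos zx\le z^2(1-\cos x)$ for integers $z$, we have $1-F_H(x)\le H^2(1-\cos x)$. Fix a constant $\epsilon>0$ with $7\epsilon^2\le\min\{c_0^2,\P(\cG)/2\}$, and put $H_k=\lfloor\epsilon/(\theta_k\sqrt j)\rfloor$.

If $y\in\R^p$ satisfies $n\psi(\tau Ay)\le j$, then $\E(1-\cos(\tau\ip{\zeta_k}{Ay}))\le n_k\psi(\tau Ay)\le\theta_k^2j$. Therefore
\[
\E\Big[\mathbf 1_{\cG}\prod_{k\le K}F_{H_k}\big(\tau\ip{\zeta_k}{Ay}\big)\Big]\ge\P(\cG)-K\epsilon^2\gtrsim1 .
\]
For all other $y$, the left side is non-negative. Integrate over $y$ with respect to the law of $\tilde\Sigma$, expand each $F_{H_k}$, and use $0\le\E e^{i\ip b{\tilde\Sigma}}\le e^{-m\psi(b)}$. The frequencies that occur are $\tau\sqrt n\,b(v)$ with $v_k=\theta_kz_k$ and $|z_k|\le H_k$, so \eqref{eq:psi} applies. We obtain
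\[
\P\big(n\psi(\tau A\tilde\Sigma)\le j\big)\lesssim\prod_{k\le K}\frac1{H_k+1}\;
\E\Big[\mathbf 1_{\cG}\sum_{z\in\mathbb Z^K}\exp\Big(-\frac1{300}\Big|\sum_kz_k\,t\theta_kb_k\Big|^2\Big)\Big].
\]
On $\cG$, the vectors $t\theta_kb_k$ form a triangular matrix in their Gram--Schmidt basis, with diagonal entries $t\theta_k|P_kb_k|\ge1$. Summing over $z_1$, then $z_2$, and so on shows that the lattice sum is $O(1)$. Finally $1/(H_k+1)\lesssim\sqrt j/(t\Lambda_k)$, which proves \eqref{eq:level}. \qed

\subsection{Proof of Lemma \ref{lem:swap}}

We combine Lindeberg's replacement with conditioning on blocks, a device also used in \cite{BG,LLSSX}. Split $\{1,\dots,N-1\}$ into five blocks $I_1,\dots,I_5$, each of size at least $N/10$. Write $W_{N,a}=W'+D$, where $W'=W_{N-1,a}$ and
\[
D=\sum_{l\le5}D_l,\qquad D_l=\frac{\ip a{Y_N}}{5\sqrt n}+\frac2{n-1}\sum_{i\in I_l}\ip{Y_N}{AY_i}.
\]
Put $D_*=\sum_l|D_l|$ and $D_J=\sum_{l\in J}D_l$. For $j\in\{0,1\}$, let $\E_{s,j}$ denote expectation when $Y_1,\dots,Y_{N-1}\sim\mu_s$ and $Y_N\sim\mu_j$. Fact~\ref{fact:ros}, applied given $Y_N$, yields
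\begin{equation}\label{eq:D}
n\,\E_{s,j}D_*^\nu\lesssim(\kappa(a)\delta)^\nu .
\end{equation}
Let $R(x)=e^{ix}-1-ix+x^2/2$. The variable $D$ is linear in $Y_N$, and $\mu_0$ and $\mu_1$ have the same first two moments. Hence
\begin{equation}\label{eq:deriv}
\partial_s\varphi_{s,N,a}(t)=N(\E_{s,1}-\E_{s,0})\big[e^{itW'}R(tD)\big].
\end{equation}
A fifth mixed difference annihilates quadratic polynomials, so
\begin{equation}\label{eq:incl}
R(tD)=\prod_{l\le5}(e^{itD_l}-1)+\sum_{J\subsetneq\{1,\dots,5\}}(-1)^{|J|}R(tD_J).
\end{equation}
Given all variables outside $I_l$, both $W'$ and $W'+D_l$ have the form $W_{|I_l|,a'}$ plus a constant, so Corollary~\ref{cor:decay} applies to them. Use this with $l=5$ for the product in \eqref{eq:incl}, and with some $l\notin J$ for the term $R(tD_J)$. This gives
\begin{align}
\Big|\E_{s,j}\Big[e^{itW'}\prod_{l\le5}(e^{itD_l}-1)\Big]\Big|&\lesssim\Phi(t)\,\E_{s,j}\min\{1,|tD_*|^4\},\label{eq:A}\\
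\big|\E_{s,j}\big[e^{itW'}R(tD_J)\big]\big|&\lesssim\Phi(t)\,\E_{s,j}\min\{|tD_*|^2,|tD_*|^3\}.\label{eq:B}
\end{align}
Both minima are at most $|tD_*|^\nu$. By \eqref{eq:D} and \eqref{eq:deriv}, the difference in the lemma is $O(\Phi(t)(\kappa(a)\delta|t|)^\nu)$. It is also $O(\Phi(t))$ by Corollary~\ref{cor:decay}. \qed

\subsection{Proof of Lemma \ref{lem:low}}

We keep the notation of the previous proof, with $N=n$ and $u=\delta|t|\le1$. The exponents of $1/\ell_1,\dots,1/\ell_6$ in $\Psi$ lie in $[0,1/2]$ and sum to $\nu$. Also $u/\max\{1,|t|\Lambda_k\}=\min\{u,1/\ell_k\}$. Therefore
\begin{equation}\label{eq:PhiPsi}
\Phi(t)\le\Psi\,(\delta|t|)^{-\nu}.
\end{equation}

\emph{The case $\nu<3$.} Each of the minima in \eqref{eq:A} and \eqref{eq:B} has integral $O(D_*^\nu)$ against $|t|^{-\nu-1}dt$. Together with \eqref{eq:D}--\eqref{eq:incl} and \eqref{eq:PhiPsi}, this bounds the integral in the lemma by $O(\Psi)$.

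\emph{The case $\nu=3$.} Lemma~\ref{lem:swap} gives
\[
|\varphi_{1,n,a}(t)-\varphi_{0,n,a}(t)|\lesssim u^3\Phi(t)\le\Psi\min\{1,\,u\ell_6,\,1/(u\ell_7)\}^{1/2}.
\]
Hence the window $\cT=\{t:1/\ell_6\le\delta|t|\le1/\ell_7\}$ contributes $O(\Psi\log(\ell_6/\ell_7))$, and its complement contributes $O(\Psi)$. It remains to show that $\cT$ contributes $O(\Psi)$ when
\[
\ell_6\ge2\ell_7\qquad\text{and}\qquad\lambda_1\cdots\lambda_6>0,
\]
which we now assume. The part with the factor $|t|/T$ is $O(\Psi/(\delta T))=O(\Psi)$. The product in \eqref{eq:incl} also contributes $O(\Psi)$, because $\min\{1,|tD_*|^4\}$ has integral $O(D_*^3)$ against $t^{-4}dt$. So it suffices to prove that, for all $s$, $j$, $x$ and proper subsets $J$,
\begin{equation}\label{eq:goal}
n\Big|\int_{\cT}e^{-itx}\,\E_{s,j}\big[e^{itW'}R(tD_J)\big]\frac{dt}t\Big|\lesssim\frac{\delta^3}{\Pi}.
\end{equation}

\emph{Step 1: cancellation in the window.} We claim that, for $n/10\le N'\le n$ and every $a'\in\R^p$,
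\begin{equation}\label{eq:osc}
\sup_x\Big|\int_{\cT}t^2e^{-itx}\varphi_{s,N',a'}(t)\,dt\Big|\lesssim\frac{\Gamma(a')}{\Pi},\qquad
\Gamma(a'):=\min\{\log n,\,1+\log\kappa(a')\}.
\end{equation}
First let $s=0$. Apply \eqref{eq:rot} in each coordinate, and condition on all the resulting Gaussians except the normalised sums $\xi_1,\dots,\xi_6$ of the first six coordinates. Then $W_{N',a'}$ is a constant plus $\sum_{k\le6}\gamma_k(\xi_k+\beta_k)^2$, where $\gamma_k=\frac{N'-1}{n-1}\lambda_k$ and $\beta_k\in\R$. The constant is absorbed into $x$. With $z=(1-2it\gamma_k)^{-1}$, the $k$-th term has characteristic function $z^{1/2}e^{-\beta_k^2(1-z)/2}$.

On $\cT$ we have $|t\gamma_k|\gtrsim|t|\Lambda_6\ge1$ by \eqref{eq:gap}, so $0\le\mathrm{Re}\,z\le1-c$. It follows that $|e^{-\beta_k^2(1-z)/2}-e^{-\beta_k^2/2}|\le\beta_k^2|z|e^{-c\beta_k^2/2}\lesssim|z|$. Thus, uniformly in $\beta_k$,
\[
z^{1/2}e^{-\beta_k^2(1-z)/2}=|2t\gamma_k|^{-1/2}\Big(e^{-\beta_k^2/2}e^{i\frac\pi4\sgn(t\gamma_k)}+O\Big(\frac1{|t|\Lambda_6}\Big)\Big).
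\]
An even number of the $\gamma_k$ are negative, so the six phases multiply to $\pm i\sgn t$. The product of the six characteristic functions is therefore $ic_1t^{-3}+O(\Pi^{-1}\Lambda_6^{-1}t^{-4})$, where $c_1$ does not depend on $t$ and $|c_1|\lesssim1/\Pi$. Since $\cT$ is symmetric, $\int_{\cT}e^{-itx}dt/t$ is a sine integral and is uniformly bounded. Also $\int_{\cT}\Lambda_6^{-1}t^{-2}dt\le2$. This proves \eqref{eq:osc} for $s=0$.

For general $s$, Lemma~\ref{lem:swap} and $\Phi(t)\le\Pi^{-1}|t|^{-3}$ bound the additional term by a constant times
\[
\frac1\Pi\int_{\cT}\min\{1,(\kappa(a')\delta|t|)^3\}\frac{dt}{|t|}\lesssim\frac{\Gamma(a')}\Pi,
\]
because $n^{-1/6}\le\delta|t|\le1$ on $\cT$.

\emph{Step 2: proof of \eqref{eq:goal}.} Choose $l\notin J$ and condition on the variables outside $I_l$. Then $D_J$ is fixed, and $W'$ has the form $W_{|I_l|,a'}$ plus a constant, with
\[
a'=a+\frac{2\sqrt n}{n-1}\sum_{i<n,\ i\notin I_l}AY_i .
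\]
Write $R(tD_J)=\frac12(itD_J)^3\int_0^1(1-v)^2e^{ivtD_J}dv$. By \eqref{eq:osc}, the left side of \eqref{eq:goal} is $O(n\Pi^{-1}\E_{s,j}[|D_J|^3\Gamma])$, where $\Gamma=\Gamma(a')$. The variable $\Gamma$ is independent of $Y_n$ and at most $\log n$. Fact~\ref{fact:ros} gives $\E\kappa(a')^3\lesssim1$, so $\|\Gamma\|_4\lesssim1$.

Now condition on $Y_n=y$ only. Put $V_i=\ip y{AY_i}$ and $\beta=\|V_1\|_3$. Split $V_i=V_i'+V_i''$, where $V_i'$ is the centred version of $V_i\mathbf 1\{|V_i|\le\beta\sqrt n\}$. Let $U'$ and $U''$ be the sums of $n^{-1/2}V_i'$ and $n^{-1/2}V_i''$ over the blocks in $J$. We have $\E(V_i')^4\lesssim\beta^4\sqrt n$ and $\E(V_i'')^2\le\beta^2/\sqrt n$. Fact~\ref{fact:ros} gives $\E(U')^4\lesssim\beta^4$ and $\E|U''|^3\lesssim\beta^3/\sqrt n$. Since $\sqrt n|D_J|\lesssim|\ip ay|+|U'|+|U''|$, H\"older's inequality yields
\[
n^{3/2}\,\E\big[|D_J|^3\Gamma\mid Y_n=y\big]\lesssim\big(|\ip ay|^3+\beta^3\big)\|\Gamma\|_4+\beta^3\frac{\log n}{\sqrt n}\lesssim|\ip ay|^3+\beta^3 .
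\]
Averaging over $y$ gives $n\E_{s,j}[|D_J|^3\Gamma]\lesssim M^3/\sqrt n=\delta^3$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

For a bounded smooth function $F$, integration by parts gives
\begin{equation}\label{eq:test}
|\E F(V_1)-\E F(V_2)|\le\dK(V_1,V_2)\int|F'| .
\end{equation}
We choose $F$ through its Fourier transform. By \eqref{eq:G}, $G\overset d=\sum_j\gamma_j(\xi_j^2-1)$, where $(\gamma_j)$ lists the $\lambda_k$ together with further coefficients whose squares sum to at most $\delta^2$. So
\[
\varphi_G(t)=e^{i\vartheta(t)}\prod_j(1+4t^2\gamma_j^2)^{-1/4},\qquad
\vartheta(t)=\frac12\sum_j\big(\arctan(2t\gamma_j)-2t\gamma_j\big).
\]
With $v=tL$, we have $\varphi_S(t)=(1-\alpha+\alpha e^{iv})^ne^{-iqv}$. Its modulus is at least $(1-2\alpha)^n\ge1-2q\ge1/2$. Its argument vanishes at $v=0$ and has $v$-derivative
\[
-\frac{q(1-\alpha)(1-2\alpha)(1-\cos v)}{|1-\alpha+\alpha e^{iv}|^2}.
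\]
For $0<v\le1$, the argument thus lies in $(-1,0)$ and has modulus $\asymp qv^3$. Hence
\begin{equation}\label{eq:S}
\varphi_S(t)-\varphi_{-S}(t)=2i\,\mathrm{Im}\,\varphi_S(t),\qquad -\mathrm{Im}\,\varphi_S(t)\asymp q(tL)^3\qquad(0<t\le1/L).
\end{equation}

\emph{Proof of (a).} We first derive the analogue of \eqref{eq:S} for the degenerate pair. Given the values $f(X_i)$, the variable $S_f$ is centred normal with variance
\[
V_f=\frac4{(n-1)^2}\sum_j\Big(\sum_{i\ne j}f(X_i)\Big)^2,
\]
so $\varphi_{S_f}(t)=\E e^{-t^2V_f/2}$. This quadratic form has diagonal coefficients $4/(n-1)$. Its mean is the same for both choices of $f$. The second moments differ by $16n/(n-1)^2$ times the fourth cumulant of $g_*$, which is $L^4n^2\alpha(1-\alpha)(1-6\alpha(1-\alpha))\asymp nqL^4$. By Jensen's inequality and Fact~\ref{fact:ros}, $\E V_f^3\lesssim\sigma_n^6+n^{-2}\|f\|_6^6\lesssim qL^6$. Taylor's formula now gives
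\[
\varphi_{S_{g_*}}(t)-\varphi_{S_{\sigma_n\eta'}}(t)\ge cq(tL)^4-Cq(tL)^6 .
\]
Fix $t_0=\epsilon/L$ with a small constant $\epsilon\in(0,1]$, and let $(S_1,S_2)$ be $(S,-S)$ or $(S_{g_*},S_{\sigma_n\eta'})$. In both cases, $\varphi_{S_1}-\varphi_{S_2}$ has constant argument and modulus $\gtrsim q$ on $[3t_0/4,t_0]$.

The coefficients $\gamma_j$ other than $\lambda_1,\dots,\lambda_{k_*-1}$ have squares summing to at most $\Lambda_{k_*}^2+\delta^2\le2L^2$. For $0<t\le1/L$, it follows that
\[
q|\varphi_G(t)|\gtrsim q\prod_{k<k_*}(\ell/\ell_k)^{1/2}=\Psi/4,\qquad
t^2|\vartheta''(t)|\le\sum_j\min\{1,4t^2\gamma_j^2\}\le13 .
\]
With $x_0=\vartheta'(t_0)$, the function $\vartheta(t)-tx_0$ therefore stays within $13/18$ of its value at $t_0$ on $[3t_0/4,t_0]$. Let $\chi$ be a fixed smooth probability density supported in $[3/4,1]$, and put $F(x)=\int\chi(v)e^{ivt_0(x-x_0)}dv$. Then $\int|F'|$ is an absolute constant, and
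\[
|\E F(G+S_1)-\E F(G+S_2)|=\Big|\int\chi(v)e^{-ivt_0x_0}\varphi_G(vt_0)(\varphi_{S_1}-\varphi_{S_2})(vt_0)\,dv\Big|\gtrsim\Psi .
\]
By \eqref{eq:test}, this proves (a).

\emph{Proof of (b).} Put $t_1=10/\Lambda_6$, $t_2=1/(10L)$ and $x_0=-\sum_{k\le6}\lambda_k$. Then $t_2/t_1=\ell_6/(100\ell_7)$, so $\log(t_2/t_1)\gtrsim\Upsilon$. The coefficients other than $\lambda_1,\dots,\lambda_6$ have squares summing to at most $2L^2$. For $t\in[t_1,2t_2]$, \eqref{eq:gap} and $|\arctan y-y|\le y^2/2$ give $|\varphi_G(t)|\asymp\Pi^{-1}t^{-3}$ and
\[
\Big|\vartheta(t)-tx_0-\frac\pi4\sum_{k\le6}\sgn\lambda_k\Big|\le\sum_{k\le6}\frac1{4t|\lambda_k|}+2t^2L^2\le\frac{6\sqrt7}{40}+\frac2{25}<\frac12 .
\]
An odd number of the $\lambda_k$, $k\le6$, are negative, so $\frac\pi4\sum_{k\le6}\sgn\lambda_k$ is a multiple of $\pi$. Thus $\mathrm{Re}(e^{-itx_0}\varphi_G(t))$ has constant sign and modulus $\asymp\Pi^{-1}t^{-3}$ on $[t_1,2t_2]$.

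Let $\chi$ now be a fixed smooth even function, non-increasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $t>0$, put $w(t)=\chi(t/t_2)-\chi(t/t_1)$. Then $w$ is non-negative and supported in $[t_1,2t_2]$, and $\int_0^\infty w(t)\,dt/t=\log(t_2/t_1)$. Define
\[
F(x)=\int_0^\infty w(t)\sin\big(t(x-x_0)\big)\frac{dt}t .
\]
Up to a shift and a constant factor, $F'$ is the difference of two $L^1$-preserving dilates of the Fourier transform of $\chi$. So $\int|F'|\lesssim1$. By \eqref{eq:S} and $qL^3=\delta^3/4$,
\[
|\E F(G+S)-\E F(G-S)|=2\Big|\int_0^\infty w(t)\,\mathrm{Re}\big(e^{-itx_0}\varphi_G(t)\big)\,\mathrm{Im}\,\varphi_S(t)\frac{dt}t\Big|
\gtrsim\frac{\delta^3}\Pi\log\frac{t_2}{t_1}\gtrsim\Psi\Upsilon .
\]
Together with \eqref{eq:test}, this proves (b). \qed

\end{document}
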